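# Time-Optimal Distributed Consensus in Any Dimension with Order-Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-integrator agents in $\mathbb R^m$ whose speed is at most $\beta$ in a given norm cannot meet before time $T^*=\rho/\beta$, where $\rho$ is the radius of the smallest ball containing their initial states. We show that they can bring all local disagreements below a bound $\alpha$ by this very time, with $1+O(\Delta\rho/\alpha)$ communication instants each. The constant does not depend on the number of agents, the dimension or the norm. The graph is fixed, undirected and connected, and is unknown except for a degree bound $\Delta$. Messages have zero delay and unrestricted size. For $\Delta\ge3$, the cost is worst-case optimal up to a constant factor among deterministic anonymous protocols, even those allowed any fixed multiple of $T^*$. Our protocol adapts its communication instants to the states. For the Euclidean norm, we show that periodic communication achieves the same bounds. For general norms it does not: with deadline $(1+\delta)T^*$, the cost of time-triggered communication is larger by a factor $\Theta(\log(1/\delta))$ in the worst case over norms and dimensions.

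## I. Introduction

A group of vehicles that must gather has two limited resources, time and radio transmissions. Sawant, Chakraborty and Pal [1] combined the two in one problem for a multi-agent system (MAS). They asked for the least number of communication instants with which bounded-input integrators can make all local disagreements small before a deadline, on an unknown graph of any size. Their protocol handles scalar states and deadlines of at least $2T^*$, where $T^*$ is the minimum time in which a central controller can make the agents meet.

For scalar states and continuous communication, a signum rule reaches consensus at time $T^*$ [2]. Vehicles, however, move in two or more dimensions, and running a scalar rule in each of $m$ Euclidean coordinates can lose a factor $\sqrt m$ in time. The optimal meeting point is the centre of the smallest ball containing the initial states. Notarstefano and Bullo [3], [4] steer agents towards distributed estimates of this centre on range-limited graphs, and obtain optimality in the limit of vanishing displacement per round. Hu and Chen [5] compute the meeting point by cyclic projections before moving. These methods solve a global problem, and do not give a communication cost independent of the network size.

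Self-triggered consensus with a tolerance on local disagreements was analysed by De Persis and Frasca [6], whose time and cost bounds grow with the total initial disagreement. Dimension-free contraction rates are known for vector agreement without a speed limit [7]; see [8] for recent work using enclosing balls. The survey [9] points to the lack of guarantees that quantify the benefit of state-dependent triggering over time-triggering. A comparison of this kind for noisy integrators is made in [10].

In this paper, we determine the order of the minimum communication cost in every dimension, for every norm and for every deadline $\gamma T^*$ with $\gamma\ge1$. The difficult case is $\gamma=1$. An agent on the boundary of the enclosing ball must travel at almost full speed from the start, although the right direction depends on agents it has not yet heard of. We therefore do not aim at the centre. The destination of each agent is biased towards the directions it has already followed, so that its early motion is not wasted. The main work is to make this bias vary slowly across the graph.

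The contributions are as follows.

1. For any norm, Protocol A meets the deadline $T^*$ with $1+O(\Delta\rho/\alpha)$ updates per agent (Theorem 5).
2. For $\Delta\ge3$, this order is optimal in the worst case among deterministic anonymous protocols, for every $\gamma\ge1$ (Theorem 6). Thus time optimality costs only a constant factor in communication.
3. For the Euclidean norm, the periodic Protocol B has the same guarantees. It also tolerates short delays and irregular updates (Theorem 7).
4. In the worst case over norms, time-triggered protocols with deadline $(1+\delta)T^*$ pay an extra factor of order exactly $\log(1/\delta)$. At deadline $T^*$ they can be forced to pay a factor of order $\log m$ (Theorems 8 and 9).

Our model differs from that of [1] in two ways besides the dimension. The agents know a degree bound, and their messages carry more than the current state and input. As in [1], only communication instants are counted. The deadline $T^*$ was regarded in [1] as unattainable with discrete communication; under our assumptions it is attainable. Our constants are large and have not been optimized.

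Section II formulates the problem, and Section III gives the control rule shared by our protocols. Sections IV and V present Protocol A and its optimality. Sections VI and VII treat time-triggered communication, and Section VIII concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Graphs and enclosing balls

Let $G=(V,E)$ be a simple, connected, undirected graph with $n\ge2$ nodes. Node $i$ has neighbour set $S_i$ and degree $n_i$. For a family of vectors $f=(f_i)_{i\in V}$, put
$$(Pf)_i=\frac1{n_i}\sum_{j\in S_i}f_j .$$

Fix a norm $\|\cdot\|$ on $\mathbb R^m$. The *radius* of a finite set is the least radius of a ball containing it. Its *centre* is the centre of such a ball, chosen by a fixed rule if there are several. For a vector $a$, let $\operatorname{dir}(a)$ be a unit vector with $a=\|a\|\operatorname{dir}(a)$.

### B. System description

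The agents are the nodes of a time-invariant graph $G$ with degrees at most $\Delta$. They obey
$$\dot x_i(t)=u_i(t),\qquad x_i(t)\in\mathbb R^m,\qquad \|u_i(t)\|\le\beta. \tag{1}$$
Write $\xi_i=x_i(0)$, and let $\rho$ be the radius of $\{\xi_i:i\in V\}$. The earliest time at which all agents can be at one point is $T^*=\rho/\beta$.

### C. Consensus

The *local disagreement* of agent $i$ is $z_i=\sum_{j\in S_i}(x_i-x_j)=n_i(x-Px)_i$.

**Definition 1.** Let $\alpha>0$. MAS (1) achieves *$\alpha$-consensus within time $T$* if $\|z_i(t)\|\le\alpha$ for all $i$ and all $t\ge T$.

### D. Communication model

Every agent has an exact clock and a first update at $t=0$, at which it obtains the initial states of its neighbours. At each update, it reads the messages that its neighbours broadcast at strictly earlier instants. It then broadcasts one message, chooses its next update instant and fixes its input until that instant. Messages have zero delay and unrestricted size. A bounded time interval contains finitely many updates.

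Protocols are deterministic and anonymous: all agents use the same rule, and neighbours carry no labels. The rule may depend on $\alpha,\beta,\Delta$, the norm and the factor $\gamma$ below. It may not depend on $n$, $G$ or $\rho$. A protocol is *time-triggered* if all agents use one sequence of update instants, fixed in advance.

Let $C_i(T)$ be the number of updates of agent $i$ in $[0,T]$, and let $C_{MAS}(T)=\sum_iC_i(T)$.

### E. Problem formulation

Call a protocol *$\gamma$-feasible* if it achieves $\alpha$-consensus within time $\gamma T^*$ for every connected graph with degrees at most $\Delta$ and every initial condition.

**Problem 2.** Find a $\gamma$-feasible protocol that minimizes the worst-case value of $C_{MAS}(\gamma T^*)/n$, as a function of $\rho$.

Two agents that start far apart show that no protocol is $\gamma$-feasible for $\gamma<1$. Hence we take $\gamma\ge1$.

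## III. Common Structure of the Protocols

### A. Regular updates

Each protocol uses a length $\ell$, specified in Lemma 4. In describing and analysing the protocols, we measure length in units of $\ell$ and time in units of $\ell/\beta$. The speed limit is then $1$, and $T^*=\rho$. The theorems are stated in the original units.

Let $A_i(t)$ be the set of initial states of the agents at graph distance at most $t$ from $i$. Let $\rho_i(t)$ and $c_i(t)$ be its radius and centre.

All agents make a *regular update* at each integer time and pass on everything they have computed. Thus agent $i$ knows $A_i(t)$ at time $\lfloor t\rfloor$. If all agents know their entries of $f$ at an integer time $q$, then they know their entries of $P^rf$ at time $q+r$.

### B. Plans

Put $M=4096$. The numbers $k=1,8,64,\dots$ are called *levels*. Level $k$ serves agents that observe a radius of order $Mk$. Agent $i$ is *$k$-alert* at time $t$ if $\rho_i(t)\ge3Mk/8$.

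**Definition 3.** Let $\Lambda\ge1$ and $\delta\ge0$. A *$(\Lambda,\delta)$-plan* assigns to each agent $i$ and level $k$ a *target* $Y_i^k$ and a *heading* $v_i^k(t)$, $0\le t<64k$, of norm at most $1$. The agent must know $v_i^k(t)$ at time $\lfloor t\rfloor$ and $Y_i^k$ at time $64k$. We require $Y_i^1=\xi_i$ and, for $k\ge8$, the following.

- **(P1)** $\|Y_i^k-\xi_i\|\le\max\{\rho_i(4k),Mk\}$.
- **(P2)** $\|(Y^k-PY^k)_i\|\le\Lambda\rho_i(5k)/k$.
- **(P3)** Suppose $\rho\ge Mk$. Let $u$ be any measurable input on $[0,64k)$ with $\|u\|\le1$. Suppose that, whenever $i$ is $k$-alert at time $t$, either $u(t)=v_i^k(t)$, or $t<8k$ and $u(t)=v_i^{k/8}(t)$. Then
$$\Big\|Y_i^k-\xi_i-\int_0^{64k}u(t)\,dt\Big\|\le(1+\delta)\rho-64k .$$

Condition (P3) says that an agent which has followed the headings can still reach its target on time.

### C. Control rule

Define the *score*
$$s_i(t)=\max\{\rho_i(q)-32q:\ q\in\mathbb Z,\ 0\le q\le t\}.$$
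For $\theta\in[1,2]$, let $k_i^\theta(t)$ be the largest level $k$ with $\theta Mk\le s_i(t)$, or $0$ if there is none. Put $Y_i^0=\xi_i$.

For each $\theta$, agent $i$ simulates a virtual agent $p_i^\theta$ that starts at $\xi_i$. With $k=k_i^\theta(t)$, the virtual agent moves as follows.

1. If $t<64k$, its velocity is $v_i^k(t)$.
2. Otherwise, it moves straight towards $Y_i^k$ at unit speed and stops on arrival.

The real input is
$$u_i(t)=\int_1^2\dot p_i^\theta(t)\,d\theta. \tag{2}$$
It has norm at most $1$. The score takes finitely many values, so (2) is a finite weighted sum. Averaging over a threshold is a standard device in online algorithms. Here it prevents large jumps between neighbours at different levels.

**Lemma 4.** *Under (2) with a $(\Lambda,\delta)$-plan, all agents are at rest from time $(1+\delta)\rho$ on, and their final states satisfy $\|(x-Px)_i\|\le35M\Lambda$. Hence the choice*
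$$\ell=\frac{\alpha}{35M\Lambda\Delta} \tag{3}$$
*gives $\alpha$-consensus within time $(1+\delta)T^*$.*

The proof is in Appendix A. From now on, $C_0=875M<4\cdot10^6$.

## IV. Protocol A: For Any Norm

Protocol A is rule (2) with the following plan, and with $\Lambda=8$ in (3).

*1) Smoothed centres.* Let $W\subseteq V$, and let $N\ge1$ be an integer. For $j\in W$, let $c_j^W$ be the centre of the initial states within distance $N$ of $j$ in the subgraph induced by $W$. Let $P_W$ be the transition matrix of the walk on $W$ that picks a uniform neighbour in $G$, moves there if it lies in $W$, and otherwise stays. Define
$$B(W,N)=\frac1N\sum_{r=0}^{N-1}P_W^r\,c^W. \tag{4}$$
The agents in $W$ can compute (4) with $2N$ simultaneous updates. One update announces membership, $N$ collect the states, and $N-1$ perform the averaging. The family $Z^k=B(V,k)$ is obtained by time $2k$ from regular updates alone.

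*2) Bursts.* Let $e_i^\kappa$ be the first time at which agent $i$ is $\kappa$-alert. It is a positive integer or $\infty$. For each level $\kappa$ and each $\tau\in\{1,2,4,\dots,\kappa\}$, the agents with $e_i^\kappa\le\tau$ compute
$$B^{\kappa,\tau}=B\big(\{i:e_i^\kappa\le\tau\},\,N\big),\qquad N=\lceil\sqrt{\kappa\tau}\,\rceil .$$
They do so at the $2N$ additional instants $\tau+q\tau/(2N)$, $1\le q\le2N$. Each agent knows at its regular update at time $\tau$ whether it takes part.

*3) Headings and targets.* If $e_i^\kappa\le\tau$, put
$$v_i^\kappa(t)=\operatorname{dir}(B_i^{\kappa,\tau}-\xi_i),\qquad 32\tau\le t<64\tau .$$
All other headings are zero. With $w_i^{\kappa,\tau}=\min\{\tau/2,\max\{\tau-e_i^\kappa,0\}\}$, define for $k\ge8$
$$Y_i^k=Z_i^k+\frac1{4k}\sum_{0\le r<\min\{e_i^k,k\}}\big((P^r\xi)_i-Z_i^k\big)+\frac1{4k}\sum_{\kappa\in\{k/8,k\}}\ \sum_{\tau\le\kappa}w_i^{\kappa,\tau}\big(B_i^{\kappa,\tau}-Z_i^k\big). \tag{5}$$
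Here $\tau$ runs over powers of two, and terms of weight zero are omitted. The first sum compensates for the time lost before the agent has a reliable heading. The second moves the target towards the headings it has used.

**Theorem 5.** *Consider MAS (1) with any dimension, any norm, any connected graph with degrees at most $\Delta$ and any initial condition. Protocol A achieves $\alpha$-consensus within time $T^*$, and*
$$C_i(T^*)\le1+C_0\,\frac{\Delta\rho}{\alpha}\qquad\text{for every }i .$$

The proof is in Appendix B. Replacing $\beta$ by $\beta/\gamma$, as in [1], gives a $\gamma$-feasible protocol with the same bound on $C_i(\gamma T^*)$.

## V. Optimality of Protocol A

Our protocols may use arbitrary messages and memory, so we prove a lower bound that allows both.

**Theorem 6.** *Let $\Delta\ge3$ and $\gamma\ge1$, and fix any dimension and norm. For every $\gamma$-feasible protocol in the model of Section II-D and every $\rho>0$, there are a connected $\Delta$-regular graph and an initial condition of radius $\rho$ such that*
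$$C_{MAS}(\gamma T^*)\ge n\,\frac{(\Delta-2)\rho}{4\alpha}.$$

The proof is in Appendix C. Since every agent updates at $t=0$, Theorems 5 and 6 show that the optimal value in Problem 2 is $\Theta(1+\Delta\rho/\alpha)$ for $\Delta\ge3$. The constants are uniform in $\gamma\ge1$, the dimension and the norm.

## VI. Protocol B: For the Euclidean Norm

In Euclidean space, a small error in direction causes only a second-order loss of time. This makes bursts unnecessary. At every level, take the heading
$$v_i^k(t)=\operatorname{dir}\big(c_i(t)-\xi_i\big).$$

The centres $c_i(t)$ may oscillate, so the targets are built from averages of later centres. Fix $k\ge8$. For $\lambda\ge0$, let $\Gamma_j(\lambda)=c_j(q)$, where $q$ is the largest integer in $[0,3k]$ with $\rho_j(q)\le\lambda$. For $0\le r<k$, let $b_j^r$ be the mean of $\Gamma_j$ over the interval
$$I_j^r=\Big[\rho_j(2r),\ \tfrac12\big(\rho_j(2r)+\rho_j(3k)\big)\Big].$$
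If the interval is a point, take the value there. Define
$$Y^k=\frac1k\sum_{r=0}^{k-1}P^rb^r. \tag{6}$$
These targets are known by time $4k$. Protocol B is rule (2) with this plan, and with $\Lambda=25$ in (3).

**Theorem 7.** *Consider MAS (1) with the Euclidean norm in any dimension. Protocol B is periodic with period $h=\alpha/(C_0\beta\Delta)$ and is $1$-feasible. In particular, $C_i(T^*)\le1+C_0\Delta\rho/\alpha$. The same inputs can be produced with arbitrary update instants and message delays, provided that all inter-update durations and all delays are at most $h/2$.*

The proof is in Appendix D.

## VII. Protocol C: Time-Triggered Communication for Any Norm

### A. Protocol C

Let $0<\delta\le1$. Protocol C is Protocol A with two changes. First, $B^{\kappa,\tau}$ is computed with $N=\tau$, using the regular updates in $(\tau,3\tau]$. Second, the terms with $\tau<\delta k$ are deleted from (5). In (3), we take $\Lambda=6+\log_2(1/\delta)$.

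**Theorem 8.** *For any dimension and norm, Protocol C is periodic and $(1+\delta)$-feasible, and*
$$C_i\big((1+\delta)T^*\big)\le1+C_0\,\frac{\Delta\rho}{\alpha}\log_2\frac2\delta .$$

The proof is in Appendix B.

### B. Optimality of Protocol C

**Theorem 9.** *Let $\Delta\ge3$, let $J\ge1$ be an integer, and put $m=2^J+2J+2$. There is a norm on $\mathbb R^m$, whose unit ball is a polytope, with the following property. Let $0\le\delta\le2^{-J-7}$. Suppose that a time-triggered protocol is $(1+\delta)$-feasible and satisfies $C_i((1+\delta)T^*)\le K_0+K\rho$ for all initial conditions, with constants $K_0,K>0$. Then*
$$K\ge\frac{(\Delta-2)J}{112\,\alpha}.$$

The proof is in Appendix E. For $0<\delta\le2^{-8}$, the choice $J=\lfloor\log_2(1/\delta)\rfloor-7$ shows that the logarithm in Theorem 8 is necessary. For $\delta=0$, time-triggered protocols need order $(\Delta\rho/\alpha)\log m$ updates per agent for this norm. Protocol A needs only order $\Delta\rho/\alpha$, so the advantage of state-dependent timing grows without bound with the dimension.

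## VIII. Conclusion and Future Work

Given a degree bound, bounded-input integrators in any finite-dimensional normed space can achieve $\alpha$-consensus within the centralized minimum time. For $\Delta\ge3$, the least worst-case cost per agent is of order $1+\Delta\rho/\alpha$, and a later deadline $\gamma T^*$ does not lower this order. Periodic communication attains it for the Euclidean norm, but not uniformly over all norms.

We have not determined the best constant, and ours is too large for direct practical use. It is also open whether the same bounds hold with short messages or without a known degree bound.

## Appendix

### A. Proof of Lemma 4

*1) Arrival time.* Fix $i$ and $\theta$. The score is nondecreasing and eventually constant. Let $k$ be the final value of $k_i^\theta$. If $k=0$, the virtual agent never moves. Otherwise, let $r$ be the first time at which $k_i^\theta=k$. Then $r$ is a positive integer, and
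$$\rho\ge\rho_i(r)\ge\theta Mk+32r,\qquad \rho_i(t)<\theta Mk+32t\quad(t<r). \tag{7}$$

*Case 1: $r\ge8k$.* By (P1), which is trivial for $k=1$, and by (7),
$$\|Y_i^k-\xi_i\|\le\theta Mk+128k\le\rho-16r .$$
From time $t_0=\max\{r,64k\}\le8r$ on, the virtual agent moves straight to $Y_i^k$. At time $t_0$ it is within $t_0$ of $\xi_i$. It therefore arrives by time $2t_0+\rho-16r\le\rho$.

*Case 2: $r<8k$.* If $k=1$, the virtual agent is back at $\xi_i$ by time $128\le M\le\rho$. Let $k\ge8$. If $k_i^\theta(t)<k/8$, then $t<8k$ and $s_i(t)<Mk/4$. Hence
$$\rho_i(t)<Mk/4+256k\le3Mk/8 .$$
Thus, at any time $t<64k$ at which $i$ is $k$-alert, its level is $k$, or its level is $k/8$ and $t<8k$. In both cases the virtual agent follows the heading of its level. Also $\rho\ge Mk$ by (7). By (P3), it reaches $Y_i^k$ by time $(1+\delta)\rho$.

*2) Final disagreement.* Let $s_i$ and $k_i^\theta$ now denote final values, so that $x_i=\int_1^2Y_i^{k_i^\theta}d\theta$. Then
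$$(x-Px)_i=\int_1^2\big(Y^{k_i^\theta}-PY^{k_i^\theta}\big)_i\,d\theta+\frac1{n_i}\sum_{j\in S_i}\int_1^2\big(Y_j^{k_i^\theta}-Y_j^{k_j^\theta}\big)\,d\theta. \tag{8}$$
We use $\rho_i(q)\le s_i+32q$. If $k=k_i^\theta\ge8$, then $s_i<16Mk$, so (P2) bounds the first integrand by $17M\Lambda$. If $k\le1$, then $s_i<16M$, and the integrand has norm at most $2\rho_i(1)\le34M$.

For $j\in S_i$, the inclusion $A_j(q)\subseteq A_i(q+1)$ and its symmetric counterpart give $|s_i-s_j|\le32$. If $k_i^\theta\ne k_j^\theta$, then $\theta Mk$ lies between $s_i$ and $s_j$ for some level $k$. The intervals $[Mk,2Mk]$ are more than $32$ apart, so this $k$ is unique and independent of $\theta$. The set of such $\theta$ has measure at most $32/(Mk)$.

For these $\theta$, the two values are $k$ and the level before it, or $0$ if $k=1$. Since $s_j\le2Mk+32$, we have $\rho_j(4k)\le3Mk$. By (P1), both targets of $j$ are within $3Mk$ of $\xi_j$. The second term of (8) therefore has norm at most $192$, and the total is at most $35M\Lambda$. ∎

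### B. Proofs of Theorems 5 and 8

The next lemma uses the telescoping of Cesàro means familiar from the mean ergodic theorem.

**Lemma 10.** *Let $B=B(W,N)$ and $i\in W$. Then $\|B_i-\xi_i\|\le\rho_i(2N)$. If $S_i\subseteq W$, then also $\|(B-PB)_i\|\le2\rho_i(2N)/N$.*

*Proof.* For $r\le N$, the vector $(P_W^rc^W)_i$ is a convex combination of centres of sets that contain $\xi_i$ and lie in $A_i(2N)$. It is therefore within $\rho_i(2N)$ of $\xi_i$. This gives the first claim. The second follows from $B-P_WB=(c^W-P_W^Nc^W)/N$, because row $i$ of $P_W$ agrees with row $i$ of $P$ when $S_i\subseteq W$. ∎

We now show that Section IV defines an $(8,0)$-plan. Fix $k\ge8$. The weights in the two sums of (5) total at most $(k+k+k/8)/(4k)<1$. Hence (5) is a convex combination
$$Y_i^k=\sum_F\mu_i(F)F_i,$$
where $F$ runs over the families $Z^k$, $P^r\xi$ and $B^{\kappa,\tau}$.

*1) Condition (P1).* By Lemma 10, the smoothed centres are within $\rho_i(2k)$ of $\xi_i$. For $r<e_i^k$,
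$$\|(P^r\xi)_i-\xi_i\|\le2\rho_i(r)<3Mk/4. \tag{9}$$
Now (P1) follows by convexity.

*2) Condition (P2).* Put $\bar\rho=\rho_i(5k)$ and let $j\in S_i$. The times $e_i^\kappa$ and $e_j^\kappa$ differ by at most $1$, or are both infinite. Hence $w_i^{\kappa,\tau}>0$ implies that all neighbours of $i$ take part in burst $(\kappa,\tau)$. So every term with a nonzero coefficient is defined in the identity
$$Y_i^k-Y_j^k=\sum_F\mu_i(F)(F_i-F_j)+\sum_F\big(\mu_i(F)-\mu_j(F)\big)(F_j-\xi_j). \tag{10}$$

As a function of $e_i^\kappa$, the weight $w_i^{\kappa,\tau}$ is $1$-Lipschitz and varies only on $[\tau/2,\tau]$. Therefore $\sum_\tau|w_i^{\kappa,\tau}-w_j^{\kappa,\tau}|\le1$. Counting both values of $\kappa$, the first sum of (5) and the weight of $Z^k$, we get
$$\sum_F|\mu_i(F)-\mu_j(F)|\le\frac3{2k}.$$
Each $F_j$ is within $2\bar\rho$ of $\xi_j$. So the second sum of (10) has norm at most $3\bar\rho/k$.

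Next, average the first sum of (10) over $j\in S_i$. By Lemma 10, $Z^k$ contributes at most $2\bar\rho/k$. The terms $P^r\xi$ telescope and contribute at most $\bar\rho/(2k)$. By Lemma 10 again, the bursts contribute at most
$$\sum_{\kappa\in\{k/8,k\}}\sum_{\tau\le\kappa}\frac{\tau}{8k}\cdot\frac{2\bar\rho}{\sqrt{\kappa\tau}}\le\frac{7\bar\rho}{4k}, \tag{11}$$
since $\sum_{\tau\le\kappa}\sqrt{\tau/\kappa}<7/2$. The total is less than $8\bar\rho/k$.

*3) Condition (P3).* Let $\rho\ge Mk$, let $u$ be as in (P3), and put $e=\min\{e_i^k,k\}$. If $e\le k/2$, let $t_1=32\tau_1$, where $\tau_1$ is the least power of two with $\tau_1\ge2e$. Otherwise let $t_1=64k$. In both cases $t_1\le128e$. We assign each part of $[0,64k)$ to terms of the convex combination.

Assign $[0,t_1)$ to the terms $P^r\xi$. Their total weight is $\mu_0=e/(4k)$, and $\mu_0\rho/4\ge256e\ge2t_1$. By (9),
$$\Big\|\frac1{4k}\sum_{r<e}\big((P^r\xi)_i-\xi_i\big)-\int_0^{t_1}u\Big\|\le\tfrac34\mu_0\rho+t_1\le\mu_0\rho-t_1. \tag{12}$$

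At each $t\in[t_1,64k)$, the agent is $k$-alert. Thus $u(t)=\operatorname{dir}(B_i^{\kappa,\tau}-\xi_i)$ for some $\kappa\in\{k/8,k\}$, where $32\tau\le t<64\tau$ and $\tau\le\kappa$. Assign $t$ to one such pair $(\kappa,\tau)$.

For such a pair, $\tau\ge2e_i^k\ge2e_i^\kappa$, so its weight is $\mu=\tau/(8k)$. The total time $d$ assigned to it satisfies $2d\le64\tau\le\mu\rho$. With $a=B_i^{\kappa,\tau}-\xi_i$, we have $\|a\|\le\rho$ and
$$\|\mu a-d\operatorname{dir}(a)\|=\big|\mu\|a\|-d\big|\le\mu\rho-d. \tag{13}$$
Every remaining term satisfies $\mu_i(F)\|F_i-\xi_i\|\le\mu_i(F)\rho$. Adding these bounds to (12) and (13) gives $\rho-64k$, which proves (P3).

*4) Communication cost.* The bursts of level $\kappa$ cost an agent at most $\sum_\tau4\sqrt{\kappa\tau}\le14\kappa$ updates. They occur only if $\kappa\le8\rho/(3M)$, so all bursts together cost at most $\rho$. There are at most $1+\rho$ regular updates in $[0,\rho]$. In the original units, $C_i(T^*)\le1+2\rho/\ell\le1+C_0\Delta\rho/\alpha$. With Lemma 4, this proves Theorem 5. ∎

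*5) Protocol C.* Steps 1 and 3 remain valid with $N=\tau$. The deleted terms have total weight at most $\delta/2$, which passes to $Z_i^k$. Deleting them preserves (P1) and moves $Y_i^k$ by at most $(\delta/2)(2\rho)=\delta\rho$. Hence (P3) holds with this $\delta$.

In Step 2, only (11) changes. It now has at most $2(1+\log_2(1/\delta))$ terms, each at most $\bar\rho/(4k)$. Thus (P2) holds with $\Lambda=6+\log_2(1/\delta)$. Lemma 4 gives feasibility. The cost is at most $1+2\rho/\ell$, which proves Theorem 8. ∎

### C. Proof of Theorem 6

The proof is an indistinguishability argument of the kind introduced in [11], [12]. For every $\Delta\ge3$, there are finite connected $\Delta$-regular graphs of arbitrarily large girth [13]. Put $\varepsilon=\alpha/(\Delta-2)$.

**Lemma 11.** *Let $G$ be $\Delta$-regular with girth greater than $2R+1$, and fix a node $o$. Suppose $\|z_i\|\le\alpha$ for all $i$. Let $y_r$ be the mean state of the agents at distance $r$ from $o$. Then $\|y_{r+1}-y_r\|\le\varepsilon$ for $0\le r<R$.*

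*Proof.* We have $z_o=\Delta(y_0-y_1)$. The ball of radius $R$ about $o$ is a tree. Hence, for $1\le r<R$, the mean of $z_i$ at distance $r$ equals $(y_r-y_{r-1})-(\Delta-1)(y_{r+1}-y_r)$. The claim follows by induction, since $(\varepsilon+\alpha)/(\Delta-1)=\varepsilon$. ∎

Fix a unit vector $\mathbf e$ and put $T=\gamma\rho/\beta$. Suppose that all agents of a $\Delta$-regular graph start at $a\mathbf e$. By anonymity they behave identically, and in the same way on every such graph. In this *constant run*, let $\psi(a)$ be their state at time $T$, and let $N(a)\ge1$ be their number of updates in $[0,T]$.

Now take any run on a $\Delta$-regular graph. If all agents within distance $q$ of $i$ start at $a\mathbf e$, then the first $q$ updates of $i$ are those of the constant run, including the choice of the next instant. This is clear for $q=1$. It passes from $q$ to $q+1$ because, by the claim for $i$ and its neighbours, agent $i$ reads the same messages at its next update as in the constant run.

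Since $\|\psi(a)-a\mathbf e\|\le\beta T$ for all $a$, some $a\in2\rho\mathbb Z$ satisfies $\|\psi(a+2\rho)-\psi(a)\|\ge\rho$. Let $N=\max\{N(a),N(a+2\rho)\}$.

Take a graph of girth greater than $4N+3$. Start the agents within distance $N$ of $o$ at $a\mathbf e$, and all others at $(a+2\rho)\mathbf e$. The radius is $\rho$. At time $T$, we have $y_0=\psi(a)$ and $y_{2N+1}=\psi(a+2\rho)$. Lemma 11 gives
$$\rho\le(2N+1)\varepsilon\le3N\varepsilon .$$

Finally, take a connected $\Delta$-regular graph with $n\ge4\Delta^{N+1}$. Start all agents but one at whichever of the two points attains the maximum $N$, and the last agent at the other point. At least $3n/4$ agents are farther than $N$ from the last one. Each of them makes $N\ge\rho/(3\varepsilon)$ updates in $[0,T]$. ∎

### D. Proof of Theorem 7

The next fact is standard for Euclidean enclosing balls; compare [14].

**Lemma 12.** *Let a finite set $A$ have centre $c$ and radius $\sigma$. If $A$ lies in the ball with centre $c'$ and radius $R$, then $\|c-c'\|^2\le R^2-\sigma^2$.*

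*Proof.* The point $c$ is a convex combination of points $a\in A$ with $\|a-c\|=\sigma$. Otherwise, a small move towards their convex hull would reduce the radius. Averaging $\|a-c'\|^2$ with the same weights gives $\sigma^2+\|c-c'\|^2\le R^2$. ∎

Fix $i$ and $k\ge8$, and put $\bar\rho=\rho_i(4k)$.

*1) Condition (P1).* Let $j$ be within distance $\min\{2r,k\}$ of $i$, and let $\lambda\in I_j^r$. Then $\Gamma_j(\lambda)$ is the centre of a set $Q$ with
$$\xi_i\in A_j(2r)\subseteq Q\subseteq A_i(4k),\qquad \text{radius of }Q\le\tfrac12\big(\rho_j(2r)+\rho\big). \tag{14}$$
Hence $\|b_j^r-\xi_i\|\le\bar\rho$, and (P1) follows from (6).

*2) Condition (P2).* By (6),
$$k(Y^k-PY^k)=b^0-P^kb^{k-1}+\sum_{r=1}^{k-1}P^r(b^r-b^{r-1}).$$
By Step 1, the first two terms contribute at most $2\bar\rho$ at $i$. The remaining sum is an expectation over random walks. So it suffices to prove, for every walk $i=j_0,j_1,\dots,j_{k-1}$, that
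$$\sum_{r=1}^{k-1}\|b_{j_r}^r-b_{j_r}^{r-1}\|\le23\bar\rho. \tag{15}$$

Put $\sigma_r=\rho_{j_r}(2r)$, $\sigma_{-1}=0$ and $\sigma^*=\sigma_{k-1}$. Fix $r$, and write $j=j_r$, $\sigma=\rho_j(2r-2)$ and $R=\rho_j(3k)$. Inclusions of graph balls give
$$\sigma_{r-2}\le\sigma\le\sigma_r\le\sigma^*\le R\le\bar\rho .$$
If $\sigma=\sigma_r$, the $r$th term of (15) vanishes. Suppose $\sigma<\sigma_r$.

The interval $I_j^r$ is shorter than $I_j^{r-1}$, and contains all of it except an initial piece of length at most $\sigma_r-\sigma$. Hence their uniform distributions have total variation distance at most $2(\sigma_r-\sigma)/(R-\sigma)$. By Lemma 12, all values of $\Gamma_j$ on these intervals lie within $\sqrt{2\bar\rho(R-\sigma)}$ of $c_j(3k)$. Therefore
$$\|b_j^r-b_j^{r-1}\|\le4\sqrt{2\bar\rho}\,\frac{\sigma_r-\sigma}{\sqrt{\sigma^*-\sigma}}\le8\sqrt{2\bar\rho}\,\Big(\sqrt{\sigma^*-\sigma_{r-2}}-\sqrt{\sigma^*-\sigma_r}\Big).$$
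The sum over $r$ telescopes to at most $16\sqrt2\,\bar\rho<23\bar\rho$. This proves (15), and hence (P2) with $\Lambda=25$.

*3) Condition (P3).* Let $\rho\ge Mk$, and put $H=64k\le\rho/64$. With $r=\lfloor t/64\rfloor$,
$$Y_i^k-\xi_i-\int_0^Hu=\frac1H\int_0^H\big((P^rb^r)_i-\xi_i-Hu(t)\big)\,dt .$$
Fix $t$, an agent $j$ within distance $r$ of $i$, and $\lambda\in I_j^r$. Put $a=\Gamma_j(\lambda)-\xi_i$. By convexity, it suffices to show
$$\|a-Hu(t)\|\le\rho-H. \tag{16}$$
Let $L=\|a\|$ and $g=\rho-\rho_j(2r)$. By (14), $L\le\rho-g/2$. If $L\le\rho-2H$, then (16) follows from the triangle inequality.

Suppose $L>\rho-2H$, so that $g<4H$. Since $A_j(2r)\subseteq A_i(t)$, we have $\rho_i(t)>\rho-4H\ge3Mk/8$. Thus $i$ is $k$-alert, and $u(t)$ equals $v=\operatorname{dir}(c_i(t)-\xi_i)$.

By Lemma 12, both $\Gamma_j(\lambda)$ and $c_i(t)$ lie within $\sqrt{2\rho g}$ of $c_j(2r)$. So $a$ is within $\sqrt{8\rho g}$ of a nonnegative multiple of $v$. The length of that multiple is within $\sqrt{8\rho g}$ of $L$, and hence $\|a-Lv\|^2\le32\rho g$. Since $32H\rho\le\rho^2/2\le L(\rho-2H)$,
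$$\|a-Hv\|^2=(L-H)^2+\frac HL\|a-Lv\|^2\le(L-H)^2+g(\rho-2H).$$
On the other hand,
$$(\rho-H)^2-(L-H)^2=(\rho-L)(\rho+L-2H)\ge g(\rho-2H).$$
This proves (16). The plan is a $(25,0)$-plan, and Lemma 4 applies with $\ell/\beta=h$.

*4) Irregular updates.* Suppose that, by normalized time $q$, every agent has broadcast the data of regular update $q$. These data arrive by time $q+\frac12$. Every agent updates in $(q+\frac12,q+1]$, and can then compute and broadcast the data of regular update $q+1$. By induction, all data used in (2) are available on time. ∎

### E. Proof of Theorem 9

We rescale time so that $\beta=1$, and keep $\varepsilon=\alpha/(\Delta-2)$. The agents will have to commit mass to labels before they learn which labels are excluded. This resembles the elimination adversary for uniform task systems [15].

*1) The norm.* Consider pairs $(v,w)$. The vector $v$ is indexed by labels $\nu\in\{\pm1\}^J$. The vector $w=(w_{j,a})$ is indexed by $0\le j\le J$ and $a\in\{1,2,3\}$, and satisfies $\sum_aw_{j,a}=0$ for each $j$. This space has dimension $m$.

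Put $\chi_0(v)=\sum_\nu v_\nu$, and $\chi_j(v)=\sum_\nu\nu_jv_\nu$ for $j\ge1$. Define
$$\|(v,w)\|=\max\Big\{\|v\|_1,\ \max_{j,a}\big|\tfrac13\chi_j(v)+w_{j,a}\big|\Big\}.$$
For a set $H$ of labels, write $|v|_H=\sum_{\nu\in H}|v_\nu|$.

*2) The initial conditions.* Choose an even integer $R_0\ge\max\{64,4K_0+8\}$, and put
$$R_j=2^jR_0,\qquad \rho=\frac{R_J}{2K},\qquad T=(1+\delta)\rho,\qquad \eta=\delta\rho+5\varepsilon .$$
Fix a label $\omega$, and put $\omega_0=1$. Let $p_{j,a}$ be the point with $w_{j,a}=\frac43\omega_j\rho$, with $w_{j,a'}=-\frac23\omega_j\rho$ for $a'\ne a$, and with all other coordinates zero.

All these points lie within $\rho$ of the point whose only nonzero coordinate is $v_\omega=\rho$. Also $\|p_{j,1}-p_{j,2}\|=2\rho$. So their radius is $\rho$.

An integer $b\ge0$ has *type* $j\in\{1,\dots,J\}$ if $b\equiv R_j/2\pmod{R_j}$. These classes are disjoint. All other $b$ have type $0$, so at least one of $b$ and $b+1$ has type $0$.

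Take $G$ and $o$ as in Lemma 11, with $R=3R_J+3$. If $b$ has type $j$, start the agents at distance $3b+a-1$ from $o$ at $p_{j,a}$. Let $y_r$ be the mean state at distance $r$ at time $T$, and let $v^b$ be the $v$-component of $y_{3b}$. Below, $0\le b<R_J$, and $\langle\cdot\rangle$ denotes the mean over these $b$.

*3) Consequences of feasibility.* By the speed limit and Lemma 11, $y_{3b}$ is within $\rho+\eta$ of $p_{j,1},p_{j,2},p_{j,3}$ whenever $j$ is the type of $b$ or of $b+1$. Writing $y_{3b}=(v^b,w)$, we get
$$\tfrac43\rho-\omega_j\big(\tfrac13\chi_j(v^b)+w_{j,a}\big)\le\rho+\eta .$$
Summing over $a$ gives $\omega_j\chi_j(v^b)\ge\rho-3\eta$. In particular, for every $b$,
$$\chi_0(v^b)\ge\rho-3\eta,\qquad \|v^b\|_1\le\rho+\eta. \tag{17}$$

Let $H_j=\{\nu:\nu_j\ne\omega_j\}$. If $b$ has type $j\ge1$, the entries of $v^b$ outside $H_j$ sum to $\frac12(\chi_0+\omega_j\chi_j)(v^b)\ge\rho-3\eta$. Hence $|v^b|_{H_j}\le4\eta$.

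Put $E_j=H_j\setminus\bigcup_{l<j}H_l$ and $D_j=\langle|v^{b+1}-v^b|_{E_j}\rangle$. The sets $E_j$ are disjoint, so $\sum_jD_j\le3\varepsilon$ by Lemma 11. Each interval $[qR_j,(q+1)R_j)$ contains an integer of type $j$. Comparing every $b$ in the interval with that integer gives
$$\langle|v^b|_{E_j}\rangle\le4\eta+R_jD_j .$$
Since $H_j\subseteq E_1\cup\dots\cup E_j$, we obtain, for every $\omega$,
$$\sum_{j=1}^J\frac{\langle|v^b|_{H_j}\rangle}{R_j}\le\sum_{j=1}^J\frac{2}{R_j}\,(4\eta+R_jD_j)\le\frac{8\eta}{R_0}+6\varepsilon. \tag{18}$$

*4) Early motion cannot be undone.* Fix $j\ge1$, and put $t=R_j/(2K)\le\rho$. Let $\hat v$ be the $v$-component, at time $t$, of the mean state at distance $3b$. Then $\|\hat v\|_1\le t$ and $\|v^b-\hat v\|_1\le\rho+\eta-t$. By (17),
$$\chi_0(\hat v)\ge t-4\eta,\qquad \chi_0(v^b-\hat v)\ge\rho-3\eta-t .$$
So the negative entries of $v^b-\hat v$ have total size at most $2\eta$. It follows that
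$$|v^b|_{H_j}\ge\sum_{\nu\in H_j}\hat v_\nu-2\eta\ge\frac t2-4\eta-\frac12\omega_j\chi_j(\hat v). \tag{19}$$

The common schedule has at most $K_0+Kt=K_0+R_j/2$ instants in $[0,t]$. Hence the state of an agent at time $t$ depends only on initial states within that graph distance.

At least half of the values $b$ are at distance at least $R_j/4$ from every integer of type $j$. For these $b$, every agent whose initial state involves $\omega_j$ is at graph distance at least
$$3R_j/4-2>K_0+R_j/2$$
from the agents that define $\hat v$. Thus $\hat v$ does not depend on $\omega_j$.

Choose $\omega$ uniformly at random. For these $b$, the last term of (19) has mean zero. The expected value of the left side of (18) is therefore at least
$$\sum_{j=1}^J\frac12\Big(\frac1{4K}-\frac{4\eta}{R_j}\Big)\ge\frac{J}{8K}-\frac{2\eta}{R_0}.$$
Combining this with (18) gives
$$\frac J{8K}\le6\varepsilon+\frac{50\varepsilon}{R_0}+\frac{5\delta2^J}{K}\le7\varepsilon+\frac{J}{16K}.$$
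Hence $K\ge J/(112\varepsilon)$. ∎
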